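# Status Updates with Arbitrary Arrivals: Pareto Efficiency Forces Lexicographic Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $I$ classes of status update streams that share one exponential server, with arrivals synchronized within each class. The PP-MAF-LGFS policy is known to be lexicographically age-optimal for every arrival pattern, but it can starve the lower classes. We show that no more balanced policy has a comparable guarantee. A causal policy is Pareto optimal for the time-average ages of the classes, on every finite arrival pattern and every horizon, if and only if on each pattern it behaves as PP-MAF-LGFS for some order of the classes. For $I\ge3$, we also prove a gap. Measure each class by its expected integrated relative age, which is the age at the monitors minus the age at the buffer. Suppose that a policy follows no single strict priority order on even one pattern. Then, on some pattern, the cost of one class can be divided by any factor below $\gamma\ge I/2$ without hurting any other class. For classes of equal size $J$, we have $\gamma=(IJ+1)/(J+1)$, and round robin shows that this constant is exact. The patterns are worst-case, and packets may reach the buffer later than they are generated.

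## I. Introduction

Monitoring and control applications need recent information about remote systems. The Age of Information (**AoI**) measures how old the newest delivered update is [1], [2]. For most scheduling problems, the policy that minimizes the age depends on the traffic statistics. Sample-path results are an exception. With synchronized streams and exponential service, the Maximum Age First, Last-Generated, First-Served (**MAF-LGFS**) policy is optimal for every sequence of generation and arrival times [3], [4].

Maatouk, Sun, Ephremides, and Assaad [5] carried this result over to several classes with unrelated traffic. They rank the classes and prove that adding Preemptive Priority (**PP**) to MAF-LGFS gives a *lex-age-optimal* policy. The first class gets the best possible ages, the second gets the best that remain possible, and so on. The price is borne by the lower classes, whose ages under priority rules are analyzed in [6]–[8]. This raises a question. Is the lexicographic order merely a convenient criterion, or is it the reason that a guarantee for all arrival patterns exists?

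Several earlier results come close to this question. Proposition 1 of [5] shows that the rules of PP-MAF-LGFS are necessary, but it takes the priority order as given and asks for optimality under all symmetric penalties. Competitive analyses of the AoI, such as [9], [10], concern one aggregate cost. The nearest statements that we know are in online fair division. Aleksandrov and Walsh [11] characterize mixtures of serial dictatorships by ex post efficiency together with strategy-proofness. Zeng and Psomas [12] show that an algorithm with vanishing envy has no better efficiency guarantee than random allocation, where inefficiency means that all agents can gain a given factor. Each of these results needs a second axiom, since giving every item to the agent who values it most is already efficient. In status updating, the value of a transmission depends on later arrivals, and we show that efficiency alone is enough. Our contributions are as follows.

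- We define the *inefficiency* of a policy as the largest factor by which the relative-age cost of one class can be reduced, on some pattern, at no loss to the others. PP-MAF-LGFS has inefficiency $1$. For $I\ge3$, we prove that every causal policy with inefficiency below an explicit $\gamma\ge I/2$ follows a strict priority order on every pattern. For equal class sizes, round robin has inefficiency exactly $\gamma$, so the threshold cannot be raised.
- For $I\ge2$, we characterize the policies that are exactly Pareto optimal for the ordinary time-average age on all patterns and horizons. On each pattern, they behave as PP-MAF-LGFS for some order. Hence the theorem of [5] has no counterpart for an efficient criterion that compromises between classes.

Section II describes the model, and Section III states the results. Section IV evaluates them on examples, and Section V concludes. The proofs are in the appendices.

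## II. System Model

### A. Notations and Definitions

Vectors are compared componentwise, and $x\wedge y=\min\{x,y\}$. A cost vector is *Pareto optimal* if no other achievable cost vector is less than or equal to it. We write $F_k(h)=e^{-h}\sum_{r=0}^k h^r/r!$. Comparing consecutive terms of this sum gives

$$F_{k-1}(h)\le \frac{k}{h}\,F_k(h),\qquad k\ge1. \tag{1}$$

### B. Queuing Model

We use the model of [5] with infinite buffers and zero initial ages. There are $I\ge2$ classes. Class $i$ has $J_i$ streams, and $N=\sum_iJ_i$. The $n$-th packet of every stream of class $i$ is generated at time $S_n^i>0$ and reaches its buffer at time $A_n^i\ge S^i_n$. A *pattern* $\mathcal I$ is a finite list of such pairs for each class. A class is *active* if its list is not empty.

Service is preemptive, and service times are i.i.d. exponential. We take their mean as the time unit. By memorylessness, the server can be represented by a unit-rate Poisson process of *epochs*. At each epoch, the packet in service, if any, is delivered. All policies are run on the same epochs.

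A *causal policy* chooses the packet in service from the packets that have arrived, the past epochs, and an independent random seed. It learns of a packet only when that packet arrives. All policies below are causal. As in [5], policies are compared for each fixed $\mathcal I$. A competing policy may therefore be designed for that pattern, but it never sees future epochs.

Let $W^i(t)$ be the latest generation time among the class-$i$ packets that have arrived by time $t$. Let $U^{i,j}(t)$ be the latest generation time among the delivered packets of stream $(i,j)$. Both start at $0$. The age of the stream is $\Delta^{i,j}(t)=t-U^{i,j}(t)$. The *sorted age process* of a class lists its ages in decreasing order at each time.

A buffered packet is *informative* if its delivery would increase $U^{i,j}$. A stream or class is *pending* if it has an informative packet. The system is *clear* if no class is pending.

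**Definition 1** (PP-MAF-LGFS [5]). Given an order of the classes, this policy selects the first pending class. Within that class it applies MAF-LGFS, which serves the freshest packet of a stream with the largest age.

### C. Age Metrics

The time-average age of class $i$ over a horizon $T$ is

$$\frac1T\,\mathbb E\int_0^T\sum_j\Delta^{i,j}(t)\,dt. \tag{2}$$

No policy affects the part $t-W^i(t)$ of the age. The remainder, $\Gamma^{i,j}(t)=W^i(t)-U^{i,j}(t)$, is the *relative age* of [13]. We define the *cost* of class $i$ under a policy $\pi$ as

$$C_i(\pi,\mathcal I)=\mathbb E\int_0^\infty\sum_j\Gamma^{i,j}(t)\,dt. \tag{3}$$

We will see that $C_i(\pi,\mathcal I)$ is at least

$$m_i(\mathcal I)=W^i(\infty)\,J_i(J_i+1)/2, \tag{4}$$

which is the cost of class $i$ when it has the server to itself and uses MAF-LGFS.

## III. Efficient Multi-class Scheduling

### A. Pareto Efficiency for Age Minimization

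Under lex-age-optimality, no class can be improved without hurting a higher class. We weaken this requirement in three ways. We drop the ranking, we fix a single metric, and we allow an approximation factor.

**Definition 2** (Inefficiency). If a policy $P$ has an infinite cost on some pattern, set $\alpha(P)=\infty$. Otherwise, set

$$\alpha(P)=\sup\frac{C_v(P,\mathcal I)}{C_v(\pi,\mathcal I)},$$

where the supremum is over all patterns $\mathcal I$, active classes $v$, and policies $\pi$ such that $C_i(\pi,\mathcal I)\le C_i(P,\mathcal I)$ for all $i$.

Thus $\alpha(P)=1$ means that the cost vector of $P$ is finite and Pareto optimal on every pattern.

**Definition 3** (Overtaking). Fix $P$ and $\mathcal I$. Class $i$ *overtakes* class $k\ne i$ if, with positive probability, $P$ delivers an informative packet of class $i$ while class $k$ is pending. We say that $P$ *follows a strict order* on $\mathcal I$ if this relation has no directed cycle. Equivalently, the classes can be ordered so that none overtakes an earlier one.

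The order may depend on the pattern, for instance through the first arrival time of each class. It cannot change over time, and it cannot depend on the service times or the seed.

### B. The Gap Between Strict Priorities and All Other Policies

Let

$$\gamma=\max\left\{\frac{N(N+1)}{\sum_iJ_i(J_i+1)},\ \frac I2\right\}. \tag{5}$$

When all classes have size $J$, this equals $(IJ+1)/(J+1)$.

**Theorem 1** (Efficiency gap). *Let $I\ge3$, and let $P$ be a causal policy with $\alpha(P)<\gamma$. Then $P$ follows a strict order on every pattern. Moreover, every active class, except possibly the last active class in that order, has almost surely the same sorted age process as under PP-MAF-LGFS with that order.*

*Proof.* We start from a pattern with an overtaking cycle and append packets to it. A first extension lets us improve two classes at once, possibly by a tiny amount. Further extensions use that amount to create an arbitrarily large gain for any third class. We then load all classes together, so that some class $v$ suffers nearly $\gamma$ times its stand-alone cost or more. The competing policy serves $v$ first during this load and repays the other classes from such gains. Appendix A gives the full argument. ∎

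To show that the threshold is tight, consider the following *round robin* policy, RR. It allots the epochs to the classes cyclically, starting from a uniformly random class. Each class uses its epochs by MAF-LGFS and wastes them when it is not pending.

**Proposition 1** (Tightness). *On every pattern,*

$$C_i(\mathrm{RR},\mathcal I)=\frac{IJ_i+1}{J_i+1}\,m_i(\mathcal I).$$

*There are patterns on which RR follows no strict order. For $I\ge3$,*

$$\gamma\le\alpha(\mathrm{RR})\le\max_i\frac{IJ_i+1}{J_i+1}<I.$$

*In particular, $\alpha(\mathrm{RR})=\gamma$ when the class sizes are equal.*

For at least three classes of equal size, a designer thus has two options. One is to follow a strict order on every pattern. The other is to accept an efficiency guarantee no better than that of a rule that divides the server without looking at the buffers. A cycle between just two classes, on a single pattern and with arbitrarily small probability, already forces the second option.

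Exact efficiency can be characterized completely, including for two classes and for the ordinary age.

**Theorem 2** (Exact efficiency). *Let $I\ge2$. For a causal policy $P$, the following are equivalent.*

1. *$\alpha(P)=1$.*
2. *For every pattern and every $T>0$, the vector of time-average ages (2) is Pareto optimal.*
3. *For every pattern, there is an order for which all classes have almost surely the same sorted age processes under $P$ as under PP-MAF-LGFS.*

By Theorem 2, Pareto optimality for one linear metric on all patterns and horizons gives $P$ the performance of a lex-age-optimal policy, for every symmetric penalty and every functional considered in [5]. It also brings the drawback of that policy.

**Corollary 1** (Starvation). *Suppose that $\alpha(P)=1$, or that $I\ge3$ and $\alpha(P)<\gamma$. Then $C_i(P,\mathcal I)/m_i(\mathcal I)$ is unbounded over patterns and active classes.*

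The last three statements are proved in Appendix B.

## IV. Numerical Examples

The table evaluates (5) and Proposition 1. The smallest possible inefficiency of a policy that sometimes follows no strict order lies between the two values in each row.

| Class sizes | Lower bound $\gamma$ | Upper bound from RR |
|---|---|---|
| $(1,1,1)$ | $2$ | $2$ |
| $(2,1,2)$ | $15/7$ | $7/3$ |
| $(9,9,9,9)$ | $3.7$ | $3.7$ |
| ten single streams | $5.5$ | $5.5$ |

The second row has the class sizes of the vehicular example in [5]. A natural alternative to priorities there is to serve the freshest packet of the oldest pending stream, whatever its class. Give class $a$ packets at times $1$ and $3$, and class $b$ packets at times $2$ and $3$, all generated on arrival.

- If $a$ is fully served in $(1,2)$ and there is no epoch in $(2,3)$, then $b$ goes first at time $3$.
- If $a$ is fully served in $(1,2)$ and $b$ is fully served in $(2,3)$, then $a$ goes first at time $3$.

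Both events have positive probability, so each class overtakes the other. By Theorem 1, this rule has inefficiency at least $15/7$. The loss occurs on patterns built as in Appendix A, and we make no such claim for the periodic traffic simulated in [5].

## V. Conclusion

For one exponential server with intra-class synchronized arrivals, Pareto optimality on all patterns forces lexicographic scheduling. With at least three classes, strict priorities are forced even if the relative-age cost is allowed any inefficiency below $\gamma$, and this threshold is exact for equal class sizes. We have not determined the threshold for two classes, and for unequal sizes our bounds differ by a factor below two. Our constructions use long delays between generation and arrival, and they amplify rare events. Whether the gap persists when packets arrive as soon as they are generated is open.

## Appendix A: Proof of Theorem 1

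After some preliminaries, the proof has three steps. Step 1 turns a cycle into an improvement of at least two classes. Step 2 shows that such an improvement implies $\alpha(P)\ge\gamma$. Step 3 identifies the policy when there is no cycle. Throughout this appendix, $P$ is a fixed policy with finite costs on every pattern.

### Preliminaries

Fix a class $i$ and a *level* $\theta\in(0,W^i(\infty)]$. Let $A(\theta)$ be the first time at which $W^i\ge\theta$. Let $D_1(\theta)\le\dots\le D_{J_i}(\theta)$ be the sorted times at which the streams of the class first satisfy $U^{i,j}\ge\theta$. As functions of $\theta$, these times are constant between consecutive generation times. The second part of the next lemma restates the sample-path property of MAF-LGFS used in [3], [5].

**Lemma 1** (Levels).

1. *For $T\in(0,\infty]$,*
$$\int_0^T\sum_j\Gamma^{i,j}(t)\,dt=\int_0^{W^i(\infty)}\sum_{r=1}^{J_i}\big(D_r(\theta)\wedge T-A(\theta)\wedge T\big)\,d\theta .$$
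*The values $D_r(\theta)\wedge T$ determine the sorted age process on $[0,T)$.*
2. *If all informative deliveries of class $i$ occur in a set $\mathcal T$ of epochs, then $D_r(\theta)$ is at least the $r$-th element of $\mathcal T$ after $A(\theta)$. Equality holds if, in addition, every epoch of $\mathcal T$ at which the class is pending is used for it by MAF-LGFS.*

*Proof.* We have $\Gamma^{i,j}(t)=\int\mathbf 1\{U^{i,j}(t)<\theta\le W^i(t)\}\,d\theta$. Also, the number of streams with $U^{i,j}(t)\ge\theta$ is the number of indices $r$ with $D_r(\theta)\le t$. This gives part 1.

Each epoch lifts at most one stream to level $\theta$, and none can do so before $A(\theta)$. After $A(\theta)$, if some stream is below $\theta$, then so is every stream of maximum age. MAF-LGFS lifts one of them to $W^i\ge\theta$. This gives part 2. ∎

Taking $\mathcal T$ to be all epochs shows that the integrand for each level has expectation at least $J_i(J_i+1)/2$ when $T=\infty$. Hence $C_i\ge m_i$, with equality for the first class under PP-MAF-LGFS.

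A policy can simulate another policy on the same epochs. In particular, our competing policies simulate $P$, and we identify the simulated copy with $P$ itself.

The *completion* of $\pi$ simulates $\pi$. It serves the packet chosen by $\pi$ if that packet is informative in the real system, and otherwise it serves any informative packet. The completion has every $U^{i,j}(t)$ at least as large as $\pi$ does. If there are $n_0$ packets in total, it clears the system within $n_0$ epochs after the last arrival. Its costs are therefore finite.

**Definition 4** (Improvement). On a given pattern, the *gain* of class $i$ under $\pi$ is $g_i(\pi)=C_i(P)-C_i(\pi)$. Policy $\pi$ *protects* class $i$ if, almost surely, $U^{i,j}_\pi(t)\ge U^{i,j}_P(t)$ for all $j$ and $t$. For a set $\mathcal K$ of classes, $\pi$ is a *$\mathcal K$-improvement* if $g_i(\pi)>0$ for all $i\in\mathcal K$ and $\pi$ protects every other class.

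Choosing among several policies by an initial coin toss averages their gains, and it protects every class that all of them protect.

**Lemma 2** (Exchange). *If $i$ overtakes $k$ on $\mathcal I$, then some policy with finite costs protects every class except $i$ and has $g_k>0$.*

*Proof.* Let $\sigma$ be the first epoch at which $P$ delivers an informative class-$i$ packet while $k$ is pending. Copy $P$ with one change. Up to $\sigma$, whenever $P$ serves an informative class-$i$ packet while $k$ is pending, serve an informative class-$k$ packet instead. Then take the completion. The only delivery of $P$ that is lost is the one at $\sigma$. On the event $\{\sigma<\infty\}$, which has positive probability, a stream of class $k$ is strictly fresher than under $P$ from $\sigma$ until the next epoch. ∎

We extend patterns by blocks. A *block* $B$ is a finite list of triples $(u,i,x)$, each meaning that $W^i$ rises by the *increment* $x>0$ at time $u\ge0$. A *block policy* is a causal policy that starts from a clear system and sees the increments as they occur. The quantities $C_i(Q,B)$ and $m_i(B)$ are defined as in (3) and (4), with $W^i$ measured from its initial value. Lemma 1 applies unchanged.

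To *append* $B$ to $\mathcal I$ at time $s$, we add for each triple a packet for every stream of class $i$. It arrives at time $s+u$, and its generation time is the previous value of $W^i$ plus $x$. The result is a valid pattern whenever $s$ exceeds the last arrival time of $\mathcal I$ plus the sum of the increments.

**Lemma 3** (Splicing). *Fix a pattern $\mathcal I$, a finite set $\mathcal C$ of policies with finite costs on it, a finite set $\mathcal B$ of blocks, and $\eta>0$. There are a time $s$, a number $p\in[1/2,1]$, and a block policy $Q$ with the following property. Let $B\in\mathcal B$, and let $\mathcal I'$ be $\mathcal I$ with $B$ appended at $s$. For every $\pi\in\mathcal C$ and every block policy $R$ with finite costs on $B$, there is a policy $\pi*R$ on $\mathcal I'$ such that, for all $i$,*

$$C_i(P,\mathcal I')\ge C_i(P,\mathcal I)+p\,C_i(Q,B)-\eta, \tag{6}$$

$$C_i(\pi*R,\mathcal I')\le C_i(\pi,\mathcal I)+p\,C_i(R,B)+\eta. \tag{7}$$

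*If $\pi$ protects class $i$, then*

$$g_i(\pi*R)\ge p\,\big(C_i(Q,B)-C_i(R,B)\big). \tag{8}$$

*If, in addition, $B$ has no class-$i$ packets, then $\pi*R$ protects class $i$.*

*Proof.* See Appendix C. ∎

By (6), $Q$ has finite costs on $B$. Subtracting (7) from (6) gives, for every class,

$$g_i(\pi*R)\ge g_i(\pi)+p\,\big(C_i(Q,B)-C_i(R,B)\big)-2\eta. \tag{9}$$

We use three kinds of blocks.

**Lemma 4** (Two-class test). *Let $a\ne b$ and $\varepsilon,M>0$. There are two blocks, with packets only in classes $a$ and $b$, with the following property. For every block policy $Q$, there are a block $B$ among the two and a block policy $R$ with finite costs such that*

$$C_i(Q,B)-C_i(R,B)\ge-\varepsilon\quad\text{for } i=a,b,$$

*and this difference is at least $M$ for one of the two classes.*

**Lemma 5** (Three-class test). *Let $a,b,c$ be distinct and $\varepsilon,M>0$. There are two blocks, with packets only in these classes, with the following property. For every block policy $Q$, there are a block $B$ among the two and a block policy $R$ such that*

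$$C_a(R,B)+C_b(R,B)\le\varepsilon,\qquad C_c(R,B)=m_c(B),$$

$$\max\{C_a(Q,B),\ C_b(Q,B),\ C_c(Q,B)-m_c(B)\}\ge M.$$

**Lemma 6** (Congestion). *Let $\rho<\gamma$ and $M>0$. There is a block $B$ such that, for every block policy $Q$, some class $v$ has $C_v(Q,B)\ge\rho\,m_v(B)+M$.*

*Proof.* Lemmas 4 and 5 are proved in Appendix D, and Lemma 6 in Appendix E. ∎

### Step 1: From a cycle to an improvement

**Proposition 2.** *Let $I\ge2$. Suppose that, on some pattern, the overtaking relation has a simple cycle with vertex set $\mathcal K$. Then $P$ has a $\mathcal K$-improvement on some pattern.*

*Proof.* Fix $d\in\mathcal K$ and write the cycle as $d=i_1\to i_2\to\dots\to i_\ell\to i_1$. Let $\pi_r$ be the policy of Lemma 2 for the edge $i_r\to i_{r+1}$. Mix $\pi_1,\dots,\pi_{\ell-1}$ with probabilities proportional to $\lambda,\lambda^2,\dots,\lambda^{\ell-1}$. Class $i_{r+1}$ gains under $\pi_r$ and can lose only under $\pi_{r+1}$. Hence, for small $\lambda>0$, the mixture $\pi^d$ has positive gains on $\mathcal K\setminus\{d\}$. It has finite costs and protects all classes outside $\mathcal K$.

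Choose distinct $a,b\in\mathcal K$. Take $\varepsilon$ small and $M$ large, so that for both $d=a$ and $d=b$,

$$g_i(\pi^d)>3\varepsilon\quad(i\in\mathcal K\setminus\{d\}),\qquad g_d(\pi^d)+M/2>2\varepsilon .$$

Apply Lemma 3 with $\mathcal C=\{\pi^a,\pi^b\}$, the two blocks of Lemma 4, and $\eta=\varepsilon$. For the resulting $Q$, Lemma 4 gives $B$, $R$, and a class $d\in\{a,b\}$ whose cost difference is at least $M$. By (9), $\pi^d*R$ has a positive gain for every class in $\mathcal K$. The other classes have no packets in $B$, so they remain protected. ∎

### Step 2: Amplifying an improvement

**Lemma 7** (Amplification). *Suppose that $\alpha(P)<\infty$. Let $\pi_0$ be a $\mathcal K$-improvement on $\mathcal I$, and let $c$ be a class such that $\mathcal K\setminus\{c\}$ has at least two elements. Let $\pi_1$ be any policy with finite costs on $\mathcal I$, and let $\varepsilon>0$. Then there are a pattern $\mathcal I'$ and policies $\pi_0',\pi_1'$ on it such that:*

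1. *$\pi_0'$ is a $(\mathcal K\cup\{c\})$-improvement;*
2. *$g_c(\pi_1')>0$;*
3. *for all $i\ne c$, we have $g_i(\pi_1')\ge g_i(\pi_1)-\varepsilon$ and $C_i(\pi'_1,\mathcal I')\le C_i(\pi_1,\mathcal I)+\varepsilon$.*

*Proof.* We may assume that $\varepsilon<1$ and that $\varepsilon<g_i(\pi_0)$ for all $i\in\mathcal K$. Pick distinct $a,b\in\mathcal K\setminus\{c\}$. Choose $M$ so large that

$$\frac M2-1>\alpha(P)\Big(1+\max_iC_i(\pi_0,\mathcal I)\Big),\qquad \frac M2-1>\max_{k=0,1}|g_c(\pi_k)|. \tag{10}$$

Take the two blocks of Lemma 5 with parameters $\varepsilon/3$ and $M$. Apply Lemma 3 with $\mathcal C=\{\pi_0,\pi_1\}$ and $\eta=\varepsilon/3$. Let $B$ and $R$ be given by Lemma 5 for the resulting $Q$, and put $\pi_k'=\pi_k*R$.

For $i\ne c$, we have $C_i(R,B)\le\varepsilon/3$. Thus (7) and (9) give statement 3, and the same bounds hold for $\pi_0'$. For class $c$, put $X=C_c(Q,B)-m_c(B)\ge0$. By (9),

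$$g_c(\pi_k')\ge g_c(\pi_k)+X/2-\varepsilon,\qquad k=0,1. \tag{11}$$

We next check that $\pi_0'$ hurts no class.

- The classes in $\mathcal K$ keep positive gains, by the choice of $\varepsilon$.
- If $c\notin\mathcal K$, then $g_c(\pi_0')\ge0$ by (8).
- All remaining classes are still protected.

Suppose that $C_d(Q,B)\ge M$ for some $d\in\{a,b\}$. Then (6) and (7) give

$$\frac{C_d(P,\mathcal I')}{C_d(\pi_0',\mathcal I')}\ge\frac{M/2-1}{C_d(\pi_0,\mathcal I)+1}>\alpha(P),$$

which contradicts Definition 2. Lemma 5 therefore gives $X\ge M$. By (10) and (11), $g_c(\pi_k')>0$ for $k=0,1$. This proves statements 1 and 2. ∎

**Proposition 3.** *Let $I\ge3$. If $P$ has a $\mathcal K$-improvement with $|\mathcal K|\ge2$ on some pattern, then $\alpha(P)\ge\gamma$.*

*Proof.* Suppose instead that $\alpha(P)<\rho<\gamma$. Note that $\rho>1$.

*Improving all classes.* Apply Lemma 7, with $\pi_1=\pi_0$, to each class outside $\mathcal K$ in turn. This gives a pattern $\mathcal I$ and a policy $\pi_0$ whose gains are all positive.

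*Loading all classes.* Choose $M$ such that $M/2>\rho\max_iC_i(\pi_0,\mathcal I)+1+\rho$, and let $B$ be the block of Lemma 6. Apply Lemma 3 with $\mathcal C=\{\pi_0\}$, $\mathcal B=\{B\}$, and $\eta\le1$ so small that $2\eta<\min_ig_i(\pi_0)$. Let $v$ be the class given by Lemma 6 for the resulting $Q$.

By (9), the policy $\pi_0*Q$ still has positive gains for all classes. Let $R$ be PP-MAF-LGFS with $v$ first, and put $\pi_1=\pi_0*R$. Since $C_v(R,B)=m_v(B)$, inequalities (6) and (7) give, on the extended pattern,

$$C_v(P)-\rho\,C_v(\pi_1)\ge pM-\rho\,C_v(\pi_0,\mathcal I)-(1+\rho)\eta>0. \tag{12}$$

At this point, $\pi_1$ may hurt the classes other than $v$.

*Repaying the other classes.* Apply Lemma 7 to each $c\ne v$ in turn. Start from the pair $(\pi_0*Q,\pi_1)$ and carry both policies forward. The first policy always improves all classes, so the hypothesis of the lemma holds because $I\ge3$.

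Each application makes $g_c(\pi_1)$ positive and lowers the other gains by at most $\varepsilon$. The left side of (12) equals $g_v(\pi_1)-(\rho-1)C_v(\pi_1)$, so it decreases by at most $\rho\varepsilon$. At each application, choose $\varepsilon$ small enough to keep this quantity positive, along with the gains of the classes already treated.

On the final pattern, $\pi_1$ hurts no class and $C_v(P)>\rho\,C_v(\pi_1)$. This contradicts $\alpha(P)<\rho$. ∎

### Step 3: Identifying the policy

**Lemma 8** (First deviation). *Suppose that $P$ follows a strict order on $\mathcal I$, and number the classes in that order. Suppose that $k$ is the first class whose sorted age process differs, with positive probability, from that under PP-MAF-LGFS. Then $P$ has a $\{k\}$-improvement on $\mathcal I$.*

*Proof.* Call an epoch *free* if no class before $k$ is pending just before it. Almost surely, $P$ and PP-MAF-LGFS have the same free epochs. For a level $\theta$ of class $k$, let $\tau_r(\theta)$ be the $r$-th free epoch after $A(\theta)$.

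By Lemma 1, PP-MAF-LGFS has $D_r(\theta)=\tau_r(\theta)$. Since $k$ overtakes no earlier class, $P$ has $D_r(\theta)\ge\tau_r(\theta)$. With positive probability the sorted processes differ, and then one of these inequalities is strict on an interval of levels. Hence $P$ has the strictly larger cost for class $k$.

Define $\pi$ as follows. When $k$ is the first pending class under $P$, it serves class $k$ by MAF-LGFS. At all other times it copies $P$, except that it idles if $P$ serves class $k$. At times of the first kind, $P$ almost surely delivers no informative packet of another class. So $\pi$ protects all other classes.

Under $P$, class $k$ is pending just before each of $\tau_1(\theta),\dots,\tau_{J_k}(\theta)$. Thus $\pi$ uses these epochs for class $k$ and has $D_r(\theta)=\tau_r(\theta)$. It follows that $g_k(\pi)>0$. ∎

Now let $I\ge3$ and $\alpha(P)<\gamma$. By Proposition 3, $P$ has no $\mathcal K$-improvement with $|\mathcal K|\ge2$. By Proposition 2, it follows a strict order on every pattern.

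Fix a pattern and let $z$ be its last active class. Suppose that the first deviating class $k$ exists and precedes $z$. Class $k$ is active, since an inactive class cannot deviate. With positive probability there is no epoch up to the last arrival, and then both $k$ and $z$ are pending. The costs are finite, so one of them eventually receives an informative delivery while the other is still pending. As $z$ does not overtake $k$, class $k$ overtakes $z$.

Use the policy of Lemma 2 for this pair with a small probability, and the policy of Lemma 8 otherwise. The result is a $\{k,z\}$-improvement, which is impossible. This proves Theorem 1. ∎

## Appendix B: Proofs of Proposition 1, Theorem 2, and Corollary 1

**Proof of Proposition 1.** Fix a level $\theta$ of class $i$. Among the epochs after $A(\theta)$, the $r$-th one allotted to class $i$ has index $Z+(r-1)I$, where $Z$ is uniform on $\{1,\dots,I\}$ and independent of the epochs. By Lemma 1, the expected cost per level is

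$$\sum_{r=1}^{J_i}\Big(\frac{I+1}2+(r-1)I\Big)=\frac{J_i(IJ_i+1)}2 .$$

This proves the cost formula. The upper bound on $\alpha(\mathrm{RR})$ follows because every policy has $C_i\ge m_i$. If all classes receive a packet at the same time, each class overtakes every other. Theorem 1 then gives the lower bound. ∎

**Proof of Theorem 2.**

*1) Necessity.* Suppose that statement 3 fails. Assume first that $P$ has an infinite cost on some pattern. Then statement 1 fails by definition. The completion of $P$ protects all classes and has finite costs, so statement 2 fails for large $T$.

Assume now that all costs are finite. If some pattern has an overtaking cycle, apply Proposition 2. Otherwise, apply Lemma 8. In both cases, $P$ has a $\mathcal K$-improvement with $\mathcal K\ne\emptyset$ on some pattern, so statement 1 fails. For large $T$, the gains of the classes in $\mathcal K$ remain positive when (3) is truncated at $T$, by monotone convergence. The protected classes have non-negative gains for every $T$. The truncated cost divided by $T$ differs from (2) by a term that does not depend on the policy. Hence statement 2 fails too.

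*2) Sufficiency.* This direction follows the class-by-class induction of [5]. Fix a pattern, an order, and $T\in(0,\infty]$. Let $\pi$ have costs on $[0,T)$ no larger than those of PP-MAF-LGFS. Assume that the classes before $k$ have almost surely the same sorted age processes on $[0,T)$ under the two policies.

Define free epochs and $\tau_r(\theta)$ as in Lemma 8, using PP-MAF-LGFS. Every non-free epoch before $T$ changes the sorted ages of an earlier class, so $\pi$ cannot use it for class $k$. Hence $D_r(\theta)\wedge T\ge\tau_r(\theta)\wedge T$ under $\pi$. By Lemma 1 and the assumed cost inequality, equality holds almost surely. So class $k$ also has the same sorted age process on $[0,T)$.

By induction, the two cost vectors are equal. Thus PP-MAF-LGFS is Pareto optimal for every $T\in(0,\infty]$, and its costs are finite. Statement 3 therefore implies statements 1 and 2. ∎

**Proof of Corollary 1.** Under either hypothesis, $P$ follows a strict order on every pattern, by Proposition 2 or Theorem 1. Give two classes one packet per stream, generated and arriving at time $1$. One of them, say $a$, overtakes the other, $b$, and it does so with positive probability before some finite time $u>1$. By causality, $a$ still overtakes $b$ when packets are added from time $u$ on. Hence $b$ does not overtake $a$ on any such extension.

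Divide $[u,u+L)$ into $\nu\ge L^2$ equal cells. At the start of each cell, add class-$a$ packets generated on arrival. The probability that some cell contains at least two epochs is at most $\nu(L/\nu)^2/2\le1/2$. So, with probability at least $e^{-u}/2$, there is no epoch before $u$ and class $a$ is pending just before every epoch in $[u,u+L)$. Class $b$ then receives nothing before $u+L$. Thus $C_b\ge e^{-u}L/2$, while $m_b$ does not depend on $L$. ∎

## Appendix C: Proof of Lemma 3

Replace each $\pi\in\mathcal C$ by its completion. This raises no cost and preserves protection. Consider times $s$ large enough for every block of $\mathcal B$ to be appended.

Let $\mathcal E$ be the event that the system is clear just before $s$ under $P$, and let $\mathcal E_\pi$ be the same event under $\pi$. On $\mathcal I$, a system that is clear after the last arrival stays clear. While it is not clear, its total relative age is at least a positive constant. Since the costs are finite, the probabilities of $\mathcal E$ and $\mathcal E_\pi$ tend to $1$ as $s\to\infty$. Put $p=\Pr(\mathcal E)$, and take $s$ large enough that $p\ge1/2$.

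*The policy $Q$.* It privately draws the seed of $P$ and the epochs before $s$ from their conditional law given $\mathcal E$. It then acts on the block as $P$ would from time $s$ on, idling whenever $P$ would serve a packet of $\mathcal I$. On $\mathcal E$, such packets are not informative. This is a causal block policy, and it does not depend on $B$.

Given $\mathcal E$, the expected class-$i$ cost of $P$ after $s$ is $C_i(Q,B)$. By causality, its expected cost before $s$ is the same on $\mathcal I'$ as on $\mathcal I$, and this tends to $C_i(P,\mathcal I)$ as $s\to\infty$. This proves (6) for all large $s$.

*The policy $\pi*R$.* Before $s$, it follows $\pi$. From $s$ on, it simulates $R$ with a fresh seed if $\mathcal E$ occurs, and it continues to simulate $P$ otherwise. In both cases, it serves the simulated choice when that packet is informative, and any informative packet otherwise.

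Its expected cost before $s$ is at most $C_i(\pi,\mathcal I)$. Its cost after $s$ on $\mathcal E\cap\mathcal E_\pi$ contributes at most $p\,C_i(R,B)$. On the complement of this event, the conditional expected cost after $s$ is at most $Nw(\ell+n_0)$. Here $w$ is the largest generation time in $\mathcal I'$, $\ell$ is the last time in $B$, and $n_0$ is the number of packets in $\mathcal I'$. This bound depends on neither $s$ nor $R$, and the probability of the complement tends to $0$. This proves (7) for all large $s$, simultaneously for the finitely many choices of $B$ and $\pi$.

*Protected classes.* Suppose that $\pi$ protects class $i$. Then its streams are at least as fresh under $\pi*R$ as under $P$ before $s$. Off $\mathcal E$, this remains true after $s$, because every delivery of $P$ is copied or is not informative. On $\mathcal E$, class $i$ is not pending just before $s$ under either policy. Its conditional expected cost after $s$ is then $C_i(Q,B)$ under $P$, and at most $C_i(R,B)$ under $\pi*R$. This gives (8).

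If $B$ has no class-$i$ packets, then on $\mathcal E$ the class is never pending again. It is therefore protected. ∎

## Appendix D: Proofs of Lemmas 4 and 5

Both tests end with a dense run of packets from one class. Given $x,L>0$, divide $[u,u+L)$ into $\nu=\lceil L^2\rceil$ equal cells. A *burst* of class $c$ on this interval gives class $c$ an increment $xL$ at the start of each cell.

**Lemma 9** (Burst). *Let $B$ consist of increments of size $x$ before time $u$, followed by a burst of class $c$ on $[u,u+L)$. Suppose that, under $Q$, some class other than $c$ is pending at time $u$ with probability at least $q$. Then*

$$\sum_{i\ne c}C_i(Q,B)+C_c(Q,B)-m_c(B)\ge qxL/2 .$$

*Proof.* Let $\mathcal H$ be the event that another class is pending at $u$. Let $\mathcal G$ be the event that every cell contains at most one epoch. These events are independent, and $\Pr(\mathcal G)\ge1-\nu(L/\nu)^2/2\ge1/2$.

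Let $\sigma$ be the earliest epoch in $[u,u+L)$ that is the first in its cell and delivers no class-$c$ packet. Put $\sigma=\infty$ if there is no such epoch. On $\mathcal H\cap\mathcal G\cap\{\sigma=\infty\}$, every epoch of the interval goes to class $c$. A stream of another class then has relative age at least $x$ for a time $L$, so

$$\sum_{i\ne c}C_i(Q,B)\ge xL\,\Pr\big(\mathcal H\cap\mathcal G\cap\{\sigma=\infty\}\big).$$

If $\sigma<\infty$, consider the levels added at the start of the cell of $\sigma$. They form an interval of length $xL$. For these levels, $\sigma$ is the first epoch after $A(\theta)$, and $D_1(\theta)$ is no earlier than the following epoch. Since $\sigma$ is a stopping time, this extra wait has conditional mean $1$. Every other term in Lemma 1 is, on each sample path, at least its stand-alone value. Hence

$$C_c(Q,B)-m_c(B)\ge xL\,\Pr(\sigma<\infty).$$

The two bounds add up to at least $xL\Pr(\mathcal H\cap\mathcal G)\ge qxL/2$. ∎

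In both proofs below, $n=J_a+J_b$, so that $2\le n\le N$.

**Proof of Lemma 4.** Choose $h$ such that $h\varepsilon/(8N^2)\ge2M+2\varepsilon$, and set

$$\varphi=F_{n-2}(h),\qquad x=\frac{\varepsilon}{2N(h+N)},\qquad L=\frac{\varepsilon}{2N\varphi x}.$$

The block $B_b$ gives an increment $x$ to each of $a$ and $b$ at time $0$, followed by a burst of class $a$ on $[h,h+L)$. The block $B_a$ is the same with $a$ and $b$ exchanged. The two blocks agree before time $h$.

If there are fewer than $n$ epochs before $h$, one of the two classes is still pending just before $h$. Hence, under $Q$, one of the classes is pending then with probability at least $F_{n-1}(h)/2$. By (1), this is at least $h\varphi/(2N)$. By symmetry, assume that this class is $b$, and take $B=B_b$. Lemma 9 gives

$$C_b(Q,B)+C_a(Q,B)-m_a(B)\ge\frac{h\varepsilon}{8N^2}\ge2M+2\varepsilon. \tag{13}$$

Let $R$ give priority to $b$ before $h$ and to $a$ from $h$ on, using MAF-LGFS within each class. Class $b$ is pending at $h$ with probability $F_{J_b-1}(h)\le\varphi$. The system is clear within $N$ epochs after $h+L$. Therefore

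$$C_b(R,B)\le xN\big(h+\varphi(L+N)\big)\le\varepsilon .$$

The levels of the burst have exactly their stand-alone cost. For the levels of the first increment of class $a$, the time $D_r(\theta)$ is at most the $r$-th epoch after $h$. So $C_a(R,B)\le m_a(B)+xNh\le m_a(B)+\varepsilon$.

Since $C_b(Q,B)\ge0$ and $C_a(Q,B)\ge m_a(B)$, both cost differences are at least $-\varepsilon$. By (13), their sum is at least $2M$, so one of them is at least $M$. ∎

**Proof of Lemma 5.** Set

$$h=\frac{96NM}{\varepsilon},\qquad h'=Ne^h,\qquad u=h+h',\qquad \varphi=e^{-h}F_{n-1}(h'),$$

$$x=\frac{\varepsilon}{4N(u+2N)},\qquad L=\frac{\varepsilon}{8N\varphi x}.$$

The block $B_b$ has three parts:

- an increment $x$ for each of $a$ and $b$ at time $0$;
- a second increment $x$ for $a$ at time $h$;
- a burst of class $c$ on $[u,u+L)$.

The block $B_a$ is the same with $a$ and $b$ exchanged. Again, the two blocks agree before time $h$.

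With probability $he^{-h}$, there is exactly one epoch before $h$, and it cannot serve both classes. Hence, under $Q$, one of the two classes receives no delivery before $h$ with probability at least $he^{-h}/2$. By symmetry, assume that this class is $b$, and take $B=B_b$.

On that event, all $n$ streams of $a$ and $b$ are pending at time $h$, because $a$ has just received new packets. One of them is still pending at $u$ if $[h,u)$ contains fewer than $n$ epochs. So Lemma 9 applies with $q=h\varphi/2$ and gives

$$C_a(Q,B)+C_b(Q,B)+C_c(Q,B)-m_c(B)\ge\frac{h\varepsilon}{32N}=3M.$$

This proves the claim about $Q$.

Let $R$ be PP-MAF-LGFS with the order $c,b,a$. Then $C_c(R,B)=m_c(B)$. If there is any epoch before $h$, a stream of $b$ is updated and never becomes pending again. In that case, at most $n-1$ streams are pending at $h$. Each epoch in $[h,u)$ removes one pending stream, as long as any remain. By (1), the probability that $a$ or $b$ is pending at $u$ is therefore at most

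$$e^{-h}F_{n-1}(h')+F_{n-2}(h')\le\Big(e^{-h}+\frac N{h'}\Big)F_{n-1}(h')=2\varphi .$$

The total relative age of these two classes never exceeds $2xN$, and the system is clear within $N$ epochs after $u+L$. Hence

$$C_a(R,B)+C_b(R,B)\le2xN\big(u+2\varphi(L+N)\big)\le2xN(u+2N)+4N\varphi xL=\varepsilon .$$

This proves the claim about $R$. ∎

## Appendix E: Proof of Lemma 6

It suffices to find $\rho'>\rho$ and, for every $y>0$, a block with two properties: $m_i(B)\ge y$ for all $i$, and every $Q$ has a class $v$ with $C_v(Q,B)\ge\rho'm_v(B)$. The choice $y=M/(\rho'-\rho)$ then proves the lemma. We treat the two terms of (5) separately.

*Case 1: $\rho<N(N+1)/\sum_iJ_i(J_i+1)$.* Give every class an increment $y$ at time $0$. The $N$ streams are updated at distinct epochs, so

$$\sum_iC_i(Q,B)\ge y\,\frac{N(N+1)}2,\qquad\text{while}\qquad\sum_im_i(B)=y\sum_i\frac{J_i(J_i+1)}2.$$

We can therefore take $\rho'=N(N+1)/\sum_iJ_i(J_i+1)$.

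*Case 2: $\rho<I/2$.* Give every class an increment $y$ at times $0,\delta,\dots,T-\delta$, where $T$ is a multiple of $\delta$. Some class $v$ receives at most $T/I$ deliveries in $[0,T)$ in expectation. Write $J=J_v$.

Suppose that stream $j$ of this class receives $n_j$ deliveries in $[0,T)$. Let $\ell_j(t)$ be the time of its last delivery up to $t$, or $0$ if there is none. For $t<T$, the interval $(\ell_j(t),t]$ contains at least $(t-\ell_j(t))/\delta-1$ arrival times. Thus

$$\Gamma^{v,j}(t)\ge\frac y\delta\big(t-\ell_j(t)-\delta\big).$$

By the Cauchy–Schwarz inequality, $\int_0^T(t-\ell_j(t))\,dt\ge T^2/(2(n_j+1))$. Summing over $j$ and applying Jensen's inequality gives

$$C_v(Q,B)\ge\frac y\delta\left(\frac{J^2T^2}{2(T/I+J)}-JT\delta\right).$$

Since $m_v(B)=(yT/\delta)\,J(J+1)/2$ and $1\le J\le N$, we obtain

$$\frac{C_v(Q,B)}{m_v(B)}\ge\frac1{J+1}\left(\frac{IJ}{1+IJ/T}-2\delta\right)\ge\frac{I}{2(1+IN/T)}-\delta .$$

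For large $T$ and small $\delta$, the right side exceeds $\rho$, and we take it as $\rho'$. ∎
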